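# PAC MDP Planning with Sample Complexity Set by Where Near-Optimal Policies Go

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a simulator must output a policy that is approximately optimal from a given start state. Minimax bounds for this task charge for every state-action pair, however rarely it is visited. We replace the number of pairs by the *core profile* $k(m)$, the size of the smallest set of pairs that every $\varepsilon$-optimal randomized policy leaves with discounted probability at most $m$. Let $H=1/(1-\gamma)$ and $\rho=\varepsilon/V_{max}$. We give a polynomial-time planner that makes

$$\tilde O\Big(\frac{H}{\rho^2}\sup_{m\ge u}m^2k(m)+\frac{H}{\rho}\,k(u)\Big),\qquad u=\rho/1024,$$

simulator calls. It knows neither the profile nor the state space, which may be infinite, and it calls the simulator only at states it has already seen. For every bound on the profile, we prove a minimax lower bound that matches up to logarithmic factors and the constant in $u$. We also show that planners that explore along trajectories can need polynomially more calls.

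**Keywords:** Markov decision processes, MDP planning, sample complexity, cores, cutting-plane methods

## 1. Introduction

Simulators of ecosystems are expensive to run, and they have far more states than a planner can examine. Most of those states matter little to a manager, because they are unlikely to arise from the present situation or arise only after poor decisions. A planner should spend few simulator calls on them.

Alkaee Taleghan et al. (2015) designed the DDV algorithm with this aim. It uses occupancy measures to decide where to sample, and it stops when a confidence interval on the value of the start state is narrow. Their main theorem (Theorem 9) does not reflect these savings. With $H=1/(1-\gamma)$ and relative accuracy $\rho=\varepsilon/V_{max}$, its proof gives $\tilde O(|S|^2|A|H^2/\rho^2)$ calls. The best worst-case bounds are now $\tilde\Theta(|S||A|H/\rho^2)$, and they still charge the full price for every pair.

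We prove a bound in which $|S|$ does not appear, even inside a logarithm. There are four contributions.

1. We give a planner whose sample complexity depends only on the core profile, for all $\rho\in(0,1)$ (Theorem 6). Like DDV, it returns an explicit policy and a confidence interval. Its bound is never worse than the tabular rate by more than logarithmic factors, and it is finite for every countable MDP.

2. We show how to find a set that policies rarely leave, whose size and exit probability are both within constant factors of those of the best set (Lemma 3). The number of calls is nearly linear in that size. This is the main technical step.

3. We prove that both terms of the bound are necessary, whatever bound is placed on the profile (Theorem 7).

4. We prove that exploring along trajectories can cost an extra factor of $\rho^{-1/2}$, up to logarithms. This justifies the fine-grained exploration that DDV adopted as a heuristic.

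Section 2 fixes notation and Section 3 gives an example. Section 4 discusses earlier work. Section 5 contains the algorithm and all the main proofs, and Section 6 concludes.

## 2. Definitions

An MDP is a tuple $\langle S,A,P,R,\gamma,s_0\rangle$. The state space $S$ is finite or countable, $A$ is finite, $\gamma\in(0,1)$, and the rewards $R(s,a)\in[0,R_{max}]$ are deterministic. A simulator call at a pair $x=(s,a)$ returns $R(x)$ and an independent draw from $P_x=P(\cdot|s,a)$.

The planner knows $A$, $\gamma$, $R_{max}$ and $s_0$. It has *local access* (Yin et al., 2022): it may call the simulator only at $s_0$ and at states returned by earlier calls. It must output a deterministic stationary policy. Elsewhere, policies may be randomized and history dependent. Running time counts calls, comparisons of states and arithmetic operations.

Let $V_{max}=HR_{max}$. We divide all rewards and values by $V_{max}$. Rewards $r$ then lie in $[0,1-\gamma]$ and values lie in $[0,1]$. The *loss* of a policy is $\ell(\pi)=V^*(s_0)-V^\pi(s_0)$, so $\pi$ is $\varepsilon$-optimal when $\ell(\pi)\le\rho$.

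We treat discounting as termination. After a pair $x$, a trajectory moves to a terminal symbol $\bot$ with probability $1-\gamma$ and otherwise follows $P_x$. Call this distribution $\bar P_x$. Every function is zero at $\bot$. For a bounded function $c$ on pairs, let $\langle\pi,c\rangle$ be its expected sum along a trajectory of $\pi$ from $s_0$. Thus $\langle\pi,1\rangle=H$ and $\langle\pi,r\rangle=V^\pi(s_0)$. For $K\subseteq S\times A$, let $\mathrm{out}_\pi(K)$ be the probability that the trajectory visits a pair outside $K$.

**Definition 1** *For $m\in(0,1)$, a set $K$ of pairs is an $m$-core if $\mathrm{out}_\pi(K)\le m$ for every policy with $\ell(\pi)\le\rho$. The core profile $k(m)$ is the least size of an $m$-core. For a nonincreasing function $f$ on $(0,1)$, put*

$$\Gamma_f(u)=\sup_{u\le m<1}m^2f(m),\qquad \mathcal N_f(u)=H\Big(\frac{\Gamma_f(u)}{u^2}+\frac{f(u)}{u}\Big).$$

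The profile is nonincreasing, and $1\le k(m)\le|S||A|$. It is always finite. To see this, choose $t$ with $\gamma^t\le m/2$ and expand from $s_0$ to depth $t$, keeping for each pair finitely many successors that carry all but $m/(2t)$ of its probability.

An $m$-core $K$ also constrains poor policies:

$$\mathrm{out}_\pi(K)\le m\big(1+\ell(\pi)/\rho\big)\quad\text{for all }\pi. \tag{1}$$

Indeed, if $\ell(\pi)>\rho$, follow $\pi$ with probability $\rho/\ell(\pi)$ and an optimal policy otherwise. This mixture has loss $\rho$. Regions visited only by poor policies therefore do count in the profile, but only at small $m$.

We use two elementary facts throughout. Let $\phi(y)=2y-y^2$. On $[0,1]$ this function is increasing and 2-Lipschitz, with $\phi(0)=0$ and $\phi(1)=1$.

**Lemma 2** *(a) Let $X_1,\dots,X_n$ be independent copies of $X\in[-1,1]$, and let $0<\lambda\le1$. With probability at least $1-e^{-\Lambda}$,*

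$$\frac1n\sum_iX_i\le\mathbb EX+\lambda\mathbb EX^2+\frac{\Lambda}{\lambda n}.$$

*(b) Let $y\in[0,1]$, let $Y\in[0,1]$ be random, and suppose $\mathbb EY-y\le b$ with $b\ge0$. Then*

$$\mathbb E\phi(Y)-\phi(y)\le2b-\mathbb E(Y-y)^2.$$

**Proof** Part (a) is the Chernoff bound with $e^z\le1+z+z^2$ for $z\le1$. Part (b) follows from $\phi(Y)-\phi(y)=2(1-y)(Y-y)-(Y-y)^2$. ■

## 3. Managing an Invasion of Unbounded Size

Let the state $s\in\{0,1,2,\dots\}$ be the number of invasive plants, with $s_0\ge1$. Assume only that, under every action, the expected next count is at most $s+b$ for some $b\ge0$. Large outbreaks are allowed, and every state may be reachable in one step. Bounds in terms of the number of states, or of reachable states, are then infinite.

Stop a trajectory when it terminates or its count first reaches at least $M$. The expected count at that time is at most $s_0+bH$. Hence every policy reaches $M$ with probability at most $(s_0+bH)/M$. Taking all pairs with $s<\lceil(s_0+bH)/m\rceil$ gives

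$$k(m)\le D/m,\qquad D=2|A|(s_0+bH).$$

One could use this estimate to truncate the model to $O(D/\rho)$ pairs and then apply a minimax-optimal tabular planner. That costs $\tilde O(DH/\rho^3)$ calls and requires knowing $b$. Theorem 6 gives $\tilde O(DH/\rho^2)$ calls without this knowledge.

## 4. Previous Work on Planning with a Simulator

Fiechter (1994) introduced PAC planning from a start state, with an algorithm that explores along trajectories. Even-Dar et al. (2006) used confidence intervals as a stopping rule, and DDV applies that rule at the start state. We keep DDV's stopping rule.

The worst-case rate $\tilde\Theta(|S||A|H/\rho^2)$ was established over successively wider ranges of accuracy by Azar et al. (2013), Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). Zurek and Chen (2026) proved the bound $O(|S||A|H\rho^{-2}\log(|S||A|/\delta))$ and showed that it is tight for nonadaptive sampling. These algorithms sample every pair, and their policies are good from every state. Our savings come from asking, as DDV does, for a good policy from $s_0$.

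Instance-dependent bounds exploit action gaps and variances (Zanette et al., 2019), or gaps and visitation probabilities (Wagenmaker et al., 2022). They can be smaller than ours on small MDPs with large gaps or low variance, but they contain terms that grow at least linearly with $|S|$. The regret bounds of Chen et al. (2024) need no knowledge of $S$, but they depend on the number of states reachable with positive probability. Tree-search planners (Kearns et al., 1999; Buşoniu and Munos, 2012; Grill et al., 2016) have no dependence on $|S|$, and some adapt to the number of near-optimal nodes. They count nodes of a look-ahead tree and return one action or value.

Křetínský and Meggendorfer (2020) introduced cores as sets of states that *all* policies rarely leave. They proved that finding a smallest core is NP-hard, and they gave an algorithm for known transition probabilities with no guarantee on size. Definition 1 adapts their notion to discounting, to pairs and to near-optimal policies.

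Our proofs borrow the following ideas.

- From Zanette et al. (2019) we take epochs of increasing accuracy that are guided by estimated gaps.
- Section 5.1 uses the center-of-gravity method. It reuses a validation sample until that sample rejects a candidate, as in adaptive data analysis (Dwork et al., 2015). The resulting count, dimension plus number of distributions, parallels collaborative learning (Blum et al., 2017). The voting rule is related to Pitt's (1985) vertex cover algorithm.
- Section 5.2 combines the total-variance argument (Azar et al., 2013), monotone variance bonuses (Zhang et al., 2021) and the leave-one-out argument (Agarwal et al., 2020; Li et al., 2024). Its two-thirds-power allocation appears for contextual bandits in Shahverdikondori et al. (2026), who also separate active from passive sampling in that setting.

## 5. Planning with Learned Cores

Algorithm 1 works in epochs of accuracy $\sigma=1/2,1/4,\dots$. In each epoch, the procedure CORE finds sets $K_1,K_2,\dots$ that good policies leave with probability about $1/2,1/4,\dots$. The procedure BOUNDS samples these sets at different rates and computes lower and upper action values $Q^-$ and $Q^+$. The upper values give an estimate $G$ of the action gaps, which guides the next epoch. We write $V^\pm(s)=\max_aQ^\pm(s,a)$.

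> **Algorithm 1: PLAN$(\rho,\delta)$**
>
> Set $G=0$. For $j=1,2,\dots$:
>
> 1. Set $\sigma=2^{-j}$ and $\delta_j=\delta/((j+3)2^j)$.
> 2. For $i=1,\dots,j+2$, set $\eta_i=2^{-i-6}$ and $K_i=\mathrm{CORE}(\eta_i,\ \eta_iG/\sigma,\ \delta_j)$.
> 3. Set $(Q^-,Q^+)=\mathrm{BOUNDS}(\sigma,K_1,\dots,K_{j+2},\delta_j)$.
> 4. If $V^+(s_0)-V^-(s_0)\le\rho$, return $[V^-(s_0),V^+(s_0)]$ and the policy $\hat\pi$ that is greedy for $Q^-$, with ties broken in a fixed order.
> 5. Set $G(s,a)=V^+(s)-Q^+(s,a)$.

Every invocation of a procedure uses fresh samples. The functions $Q^\pm$, $G$ and $\hat\pi$ are constant outside a finite set, so they can be stored explicitly.

### 5.1 Finding a Small Core

A set that is grown to cover the observed transitions can overfit them, so it must be validated on other samples. Repeating the whole validation after each enlargement would take quadratically many calls.

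We instead search for a function $U$ that certifies a small exit probability. The conditions we test on $U$ are linear, so a cutting-plane method needs only logarithmically many cuts per variable. Each cut uses up the validation sample of at most one pair.

The remaining difficulty is that we do not know which variables to include. Each cut therefore receives a slack variable that stands for the omitted ones, and it casts one vote among them. The proof shows that the slack needed by the best certificate is at most the vote received by the best set.

Call a point a *center* of a polytope if every closed halfspace containing the point contains at least a third of the polytope's volume. The centroid is a center (Grünbaum, 1960). A center of a bounded, full-dimensional rational polytope can be computed, with failure probability $\delta'$, in time polynomial in the description length and $1/\delta'$ by averaging nearly uniform random points (Bertsimas and Vempala, 2004).

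A *cost* is a bounded function $c\ge0$ on pairs such that every state has an action of cost zero. Given $\eta$, $c$ and $\delta$, define

$$\theta=\frac{\eta}{\lceil H\rceil},\qquad v=\Big\lceil5\ln\frac4\theta\Big\rceil,\qquad\Lambda_t=\ln\frac{10t^3}{\delta},\qquad n_t=\Big\lceil\frac{8\Lambda_t}{\theta}\Big\rceil.$$

A *node* is a state or a pair; $\bot$ is not a node. Finitely many nodes are *active*, and each active node $w$ has a coordinate $z_w$ in a polytope $\mathcal P$. A *test* consists of a source node, a list and a threshold. Tests are created as follows.

- Activating a state $s$ creates one test for each action $a$. Its source is $s$ and its list has the single entry $(s,a)$. Its threshold is the least multiple of $\theta$ that is at least $\theta+2c(s,a)$.
- Activating a pair $x$ creates a *sampled test*. Its source is $x$, its list consists of independent draws from $\bar P_x$, and its threshold is $\theta$. Each draw takes at most one simulator call.

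> **Algorithm 2: CORE$(\eta,c,\delta)$**
>
> Activate $s_0$ and set $\mathcal P=[0,3\eta]$. For rounds $t=1,2,\dots$:
>
> 1. Extend the list of every current sampled test to length $n_t$.
> 2. Replace $\mathcal P$ by $\mathcal P\times[0,9/8]$, and call the new coordinate $\xi_t$. Compute a center $(\hat z,\hat\xi)$ with failure probability $e^{-\Lambda_t}$. Abort if $\mathcal P$ has no volume or the computed point is outside it.
> 3. Let $U(w)=\hat z_w$ at active nodes and $U(w)=1/4$ at inactive nodes. A test *fails* if the mean of $U$ over its list, minus $U$ at its source, exceeds its threshold.
> 4. If no test fails, return the set of active pairs.
> 5. Select the oldest failing test. Let it have source $w$, threshold $\vartheta$ and list $y_1,\dots,y_n$, of which $q$ entries are inactive nodes. Intersect $\mathcal P$ with the halfspace
> $$\frac1n\Big(\sum_{l:\ y_l\text{ active}}z_{y_l}+q(1-\xi_t)\Big)-z_w\le\vartheta. \tag{2}$$
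> 6. Each of the $q$ inactive entries gives $1/q$ of a vote to its node. Activate every node whose accumulated votes have reached $v$, multiplying $\mathcal P$ by $[0,1]$ for each.
> 7. If the selected test was sampled, replace it by a new test with the same source and a fresh list.

A pair can become active only after its state does. A state other than $s_0$ can become active only after the simulator returns it. Local access therefore suffices.

**Lemma 3** *Let $\eta\le1/4$ be a power of two and let $c$ be a cost. Suppose that a finite set $K^*$ satisfies $\mathrm{out}_\pi(K^*)\le\eta+\langle\pi,c\rangle$ for all $\pi$. With probability at least $1-\delta$, CORE returns a set $K$ with*

$$|K|\le25|K^*|\qquad\text{and}\qquad\mathrm{out}_\pi(K)\le32\big(\eta+\langle\pi,c\rangle\big)\ \text{ for all }\pi,$$

*after*

$$O\Big(\frac{H|K^*|}{\eta}\,\ln\frac H\eta\,\ln\frac{H|K^*|}{\eta\delta}\Big)$$

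*calls, in time polynomial in $|K^*|$, $|A|$, $H$, $1/\eta$, $1/\delta$ and $\sup c$.*

**Proof** A zero-cost policy shows that $K^*$ is nonempty. Call the pairs of $K^*$ and their states *useful*. There are at most $2|K^*|$ useful nodes.

*Step 1: a fixed certificate.* For a state $s$, let $\psi(s)$ be the supremum over policies of $\mathrm{out}_\pi(K^*)-\langle\pi,c\rangle$, with trajectories started at $s$. For a pair, let $\psi(x)=\bar P_x\psi$ if $x\in K^*$ and $\psi(x)=1$ otherwise.

Zero-cost policies show that $0\le\psi\le1$ and that $\psi=1$ at every node that is not useful. By assumption, $\psi(s_0)\le\eta$. For every $x=(s,a)$,

$$\psi(x)-\psi(s)\le c(x),\qquad\bar P_x\psi\le\psi(x).$$

The second inequality is immediate. For the first, take action $a$ at $s$. Then continue with a policy that nearly attains the supremum if $x\in K^*$, and with a zero-cost policy if $x\notin K^*$.

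Put $U^*=\phi(\psi)$. Then $U^*(s_0)\le2\eta$, and $U^*=1$ at nodes that are not useful. Lemma 2(b) and the Lipschitz bound on $\phi$ give

$$U^*(x)-U^*(s)\le2c(x),\qquad\bar P_xU^*-U^*(x)\le-\tfrac14\bar P_x\big(U^*-U^*(x)\big)^2. \tag{3}$$

*Step 2: the good event.* Number the sampled tests in order of creation. Each round casts at most one vote and replaces at most one test, so at most $2t$ sampled tests have been created by round $t$. Regard the list of test $\beta$ as a prefix of an infinite sequence, generated from its source and its own independent random seed. We require three things for all $t$ and all $\beta\le2t$.

(i) The center computation of round $t$ succeeds if the polytope has positive volume.

(ii) If test $\beta$ has source $x$, the mean of $U^*$ over its first $n_t$ entries is at most $U^*(x)+\theta/2$. By (3) and Lemma 2(a) with $\lambda=1/4$, this fails with probability at most $e^{-\Lambda_t}$.

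(iii) Consider the *shadow execution* for $\beta$, which uses the same randomness but always treats test $\beta$ as passed. Suppose this test exists in its round $t$, with source $x$, and let $U$ be the function of that round. We require

$$\bar P_xU\le\frac1{n_t}\sum_{l\le n_t}U(y_l)+\tfrac12\bar P_x\big(U-U(x)\big)^2+\frac\theta4, \tag{4}$$

where the $y_l$ are the entries of test $\beta$. In the shadow execution, $x$ and $U$ do not depend on the seed of $\beta$. Lemma 2(a), applied to $U(x)-U(y_l)$ with $\lambda=1/2$, shows that (4) fails with probability at most $e^{-\Lambda_t}$.

The total failure probability is at most $\sum_t(4t+1)e^{-\Lambda_t}\le\sum_t\delta/(2t^2)<\delta$. Assume (i)–(iii) from now on.

*Step 3: the number of cuts.* Measure the volume of $\mathcal P$ relative to the product of the initial ranges of its coordinates. Adding a coordinate does not change this relative volume.

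In round $t$, the halfspace $\{\xi_t\ge\hat\xi_t\}$ holds a fraction $1-8\hat\xi_t/9$ of the polytope. Hence $\hat\xi_t\le3/4$. It follows that $1-\hat\xi_t\ge1/4$, so the center violates (2). After $t$ cuts, the relative volume is therefore at most $(2/3)^t$.

For a lower bound, let $g_i\in[0,1]$ be the total vote given to useful nodes in round $i$. Consider the points within the initial ranges that satisfy

$$|z_w-U^*(w)|\le\theta/4\ \text{ for all active }w,\qquad\xi_i\ge g_i\ \text{ for all }i\le t. \tag{5}$$

These points satisfy every cut. In cut $i$, we have $q(1-\xi_i)\le q(1-g_i)$. The right side counts the inactive entries that are not useful, so it is at most the sum of $U^*$ over the inactive entries. The left side of (2) is thus at most

$$\frac1n\sum_lU^*(y_l)-U^*(w)+\frac\theta2.$$

This is at most the threshold, by (ii) for a sampled test and by (3) for any other test. In particular, the algorithm never aborts.

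In (5), each coordinate $z_w$ keeps at least a fraction $\theta/4$ of its range. Each coordinate $\xi_i$ keeps a fraction $1-8g_i/9$, which is at least $9^{-g_i}$ by convexity. If $d$ nodes are active after $t$ cuts, then

$$(2/3)^t\ge(\theta/4)^d\,9^{-\sum_{i\le t}g_i}.$$

Each activation after the first takes at least $v$ votes, so $d\le1+t/v$. No node ever receives more than $v+1$ votes, so $\sum_ig_i\le2(v+1)|K^*|$. Take logarithms and use $\ln(4/\theta)\le v/5$ and $v\ge14$ to get

$$0.4\,t\le0.2\,(v+t)+4.8\,v|K^*|.$$

Hence $t\le25v|K^*|$. The algorithm returns in some round $T\le25v|K^*|+1$, with at most $25|K^*|$ active pairs. It makes at most $2Tn_T$ calls, which is the stated bound. The polytope has $O(T)$ coordinates and constraints, with rational coefficients of polynomial length. This gives the time bound.

*Step 4: the exit probability.* Let $U$ be the function of the last round, and let $x$ be an active pair. Its current test was never selected, so the actual execution coincides with the shadow execution for that test. Thus (4) holds for $U$. Because the test passes,

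$$\bar P_xU-U(x)\le\tfrac54\theta+\tfrac12\bar P_x\big(U-U(x)\big)^2.$$

Lemma 2(b) now gives $\bar P_x\phi(U)-\phi(U(x))\le\frac52\theta$. The tests at an active state $s$ also pass, so $\phi(U(s,a))-\phi(U(s))\le4\theta+4c(s,a)$ for every $a$.

View a trajectory of $\pi$ as alternating between states and pairs, and stop it at $\bot$ or at the first inactive node. At an inactive node, $\phi(U)=7/16$. At the start, $\phi(U(s_0))\le6\eta$. Summing expected increments and using $H\theta\le\eta$ gives

$$\tfrac7{16}\,\mathrm{out}_\pi(K)\le6\eta+\tfrac{13}2\eta+4\langle\pi,c\rangle,$$

which implies the claim. ■

### 5.2 Confidence Intervals from a Family of Cores

Let $\sigma=2^{-j}$ and $I=j+2$. Suppose that finite sets $K_1,\dots,K_I$ satisfy

$$\mathrm{out}_\pi(K_i)\le2^{-i}\big(1+\ell(\pi)/\sigma\big)\quad\text{for all }\pi. \tag{6}$$

These sets are nonempty, and (6) also holds for $K_0=\emptyset$. Let $K=\bigcup_iK_i$. The *level* of $x\in K$ is the least $i$ with $x\in K_i$. Define

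$$Z=\sum_{i=1}^I\big(4^{-i}|K_i|\big)^{1/3},\qquad\lambda_i=\frac{\sigma\,(2^i|K_i|)^{1/3}}{200Z},\qquad M=H\sum_{i=1}^I\frac{|K_i|}{\lambda_i^2},\qquad\Lambda=2\ln\frac{16M}{\delta}.$$

Direct substitution gives

$$\sum_i2^{-i}\lambda_i=\frac\sigma{200},\qquad\lambda_i\le\frac{2^i\sigma}{200}\le\frac1{50},\qquad M=\frac{200^2HZ^3}{\sigma^2}. \tag{7}$$

Write $\lambda_x=\lambda_i$ when $x$ has level $i$.

> **Algorithm 3: BOUNDS$(\sigma,K_1,\dots,K_I,\delta)$**
>
> 1. Call the simulator $n_x=\lceil H\Lambda/\lambda_x^2\rceil$ times at each $x\in K$. Let $\hat P_x$ and $\widehat{\mathrm{Var}}_x$ denote the mean and variance under the empirical distribution, and put
> $$B_x^\pm V=\hat P_xV\pm\lambda_x\big(\widehat{\mathrm{Var}}_xV+3/H\big).$$
> 2. For $Q:S\times A\to[0,1]$ with $V(s)=\max_aQ(s,a)$, and for $x\in K$, let $T^\pm Q(x)$ be $r(x)+\gamma B_x^\pm V$ clipped to $[0,1]$. Outside $K$, let $T^-Q=0$ and $T^+Q=1$.
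> 3. Choose the least $t$ with $\gamma^t\le1/(2\max_xn_x)$. Return $Q^-=(T^-)^t0$ and $Q^+=(T^+)^t1$.

The procedure makes at most $2M\Lambda$ calls. Define its residuals in the true MDP by

$$e^\pm(x)=\pm\big(Q^\pm(x)-r(x)-\gamma P_xV^\pm\big).$$

**Lemma 4** *With probability at least $1-\delta$, both residuals are nonnegative at every pair, and*

$$e^\pm(x)\le\lambda_x\big(4\gamma\,\mathrm{Var}_{P_x}V^\pm+6/H\big)\quad\text{for all }x\in K. \tag{8}$$

**Proof** The derivative of $B_x^\pm V$ with respect to $V(y)$ is $\hat P_x(y)\big(1\pm2\lambda_x(V(y)-\hat P_xV)\big)$. For $V$ with values in $[0,1]$, these derivatives are nonnegative and sum to one. So $T^\pm$ are monotone $\gamma$-contractions in the supremum norm, and the iterates approach the fixed points monotonically. For each $x\in K$, it follows that $Q^\pm$ is within $1/(2n_x)$ of its fixed point and that

$$0\le\pm\big(Q^\pm(x)-T^\pm Q^\pm(x)\big)\le1/(2n_x). \tag{9}$$

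Fix $x\in K$ and drop it from the subscripts. Put $\Phi(V)=\hat PV-\lambda\widehat{\mathrm{Var}}V-PV$. We claim that for a fixed $V:S\to[0,1]$, with probability at least $1-4e^{-\Lambda}$,

$$-4\lambda\,\mathrm{Var}_PV-\lambda/H\le\Phi(V)\le2\lambda/H. \tag{10}$$

To prove this, let $X=V-PV$, so that $\Phi(V)=\hat P(X-\lambda X^2)+\lambda(\hat PX)^2$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+4z^2$. The Chernoff bound with $z=\lambda X$ gives

$$-4\lambda\,\mathrm{Var}_PV-\frac\Lambda{\lambda n}\le\hat P(X-\lambda X^2)\le\frac\Lambda{\lambda n},$$

except with probability $2e^{-\Lambda}$. Hoeffding's inequality gives $(\hat PX)^2\le\Lambda/n$, except with probability $2e^{-2\Lambda}$. Since $\Lambda/(\lambda n)\le\lambda/H$, (10) follows.

The functions $V^\pm$ depend on the samples, so we compare them with functions that do not depend on the samples at $x$. Fix a sign. For $w\in[0,1]$, modify $T^\pm$ so that it always outputs $w$ at $x$, and let $Q^w$ be the resulting fixed point. This function is independent of the transitions sampled at $x$. Contraction gives $\|Q^w-Q^{w'}\|_\infty\le|w-w'|$. The fixed point of $T^\pm$ equals $Q^w$ when $w$ is its own value at $x$. Hence $Q^\pm$ is within $1/n$ of $Q^w$ for some $w\in\{0,1/n,\dots,1\}$.

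For every $w$ in this grid, apply (10) to $\max_aQ^w$ for the minus sign, and to $1-\max_aQ^w$ for the plus sign. Over all pairs, the failure probability is at most

$$\sum_{x\in K}8(n_x+1)e^{-\Lambda}\le16M\Lambda e^{-\Lambda}\le16Me^{-\Lambda/2}=\delta.$$

Changing $V$ by at most $1/n$ changes $\Phi(V)$ by at most $2/n$, and it changes $4\lambda\,\mathrm{Var}_PV$ by at most $1/n$. Also $3/n\le\lambda/H$. Because

$$PV-B^-V=3\lambda/H-\Phi(V),\qquad B^+V-PV=3\lambda/H-\Phi(1-V),$$

we obtain

$$0\le\pm\big(B^\pm V^\pm-PV^\pm\big)\le4\lambda\,\mathrm{Var}_PV^\pm+5\lambda/H.$$

The number $r+\gamma PV^\pm$ lies in $[0,1]$, so clipping can only move the backup toward it. Adding (9) proves both claims on $K$. Outside $K$, nonnegativity follows from $Q^-=0$ and $Q^+=1$. ■

**Lemma 5** *Assume (6) and the conclusion of Lemma 4. Let $\hat\pi$ be greedy for $Q^-$, and let $G(s,a)=V^+(s)-Q^+(s,a)$. Then*

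$$V^-(s_0)\le V^{\hat\pi}(s_0)\le V^*(s_0)\le V^+(s_0)\le V^-(s_0)+\sigma. \tag{11}$$

*Moreover, $G$ is a cost, and every policy satisfies*

$$\langle\pi,G\rangle\le\ell(\pi)+\sigma/2,\qquad\ell(\pi)\le2\langle\pi,G\rangle+\sigma. \tag{12}$$

**Proof** We first bound the residual accumulated along a trajectory. Fix a sign and write $V=V^\pm$ and $e=e^\pm$. For $x=(s,a)\in K$, put

$$J(x)=\bar P_x\big(V-V(s)\big)^2\ge\gamma\,\mathrm{Var}_{P_x}V.$$

Using $V(s)\ge Q^\pm(x)$, (7) and (8), we get

$$\bar P_xV-V(s)\le e(x)\le\lambda_x\big(4J(x)+6/H\big)\le J(x)/4+1/(2H).$$

By Lemma 2(b), the expected increment of $\phi(V)$ at $x$ is at most $1/H-J(x)/2$. Since $0\le\phi\le1$, the expected sum of $J$ from any point of a trajectory until it leaves $K$ is at most $4$. The corresponding sum of $4J+6/H$ is at most $22$.

A pair of level $i$ lies outside $K_{i-1}$. Condition on the first visit to a pair outside $K_{i-1}$. The residuals collected at level $i$ before leaving $K$ then have expected sum at most $22\lambda_i\,\mathrm{out}_\pi(K_{i-1})$.

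Let $W^\pm(\pi)$ be the expected sum of $e^\pm$ before leaving $K$, plus $\mathrm{out}_\pi(K)$. By (6), (7) and $2^{-I}=\sigma/4$,

$$W^\pm(\pi)\le\Big(\frac{44\sigma}{200}+\frac\sigma4\Big)\Big(1+\frac{\ell(\pi)}\sigma\Big)\le\frac{\sigma+\ell(\pi)}2. \tag{13}$$

For the lower function, $e^-\ge0$ says that $V^-$ is at most its own backup under $\hat\pi$. Hence $V^-\le V^{\hat\pi}$. Now sum the inequality $V^-(s)\ge r(x)+\bar P_xV^--e^-(x)$ along an optimal policy $\pi^*$ until it leaves $K$. The expected reward from that point on is at most $1$, so

$$V^*(s_0)-V^-(s_0)\le W^-(\pi^*)\le\sigma/2.$$

For the upper function, we have the identity

$$V^+(s)-r(x)-\bar P_xV^+=G(x)+e^+(x).$$

Put $\kappa=V^+(s_0)-V^*(s_0)$. Summing the identity along a whole trajectory gives the first inequality below. Summing it only until the trajectory leaves $K$, and using (13), gives the second:

$$\langle\pi,G\rangle\le\kappa+\ell(\pi)\le\langle\pi,G\rangle+\frac{\sigma+\ell(\pi)}2.$$

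The function $G$ lies in $[0,1]$ and vanishes at actions that are greedy for $Q^+$, so it is a cost. Taking $\pi$ optimal in the first inequality gives $\kappa\ge0$. Taking $\pi$ greedy for $Q^+$ in the second gives $\kappa\le\sigma/2$. Both (11) and (12) follow. ■

### 5.3 Soundness and Sample Complexity of PLAN

**Theorem 6** *Let $\rho=\varepsilon/V_{max}$ and $\delta$ lie in $(0,1)$. For any MDP with core profile $k$, put $u=\rho/1024$ and $L=\ln\big(eHk(u)/(\rho\delta)\big)$. With probability at least $1-\delta$, PLAN returns a policy $\hat\pi$ and an interval of width at most $\rho$ that contains both $V^{\hat\pi}(s_0)$ and $V^*(s_0)$. In particular, $\hat\pi$ is $\varepsilon$-optimal. On the same event, it makes*

$$O\Big(\frac{HL}{\rho^2}\min\big\{k(u),\ \Gamma_k(u)\ln^4(e/\rho)\big\}+\frac{HL^2}{\rho}\,k(u)\Big)=O\big(L^5\mathcal N_k(u)\big)$$

*calls, with absolute constants, and runs in time polynomial in $k(u)$, $|A|$, $H$, $1/\rho$ and $1/\delta$.*

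**Proof** We show by induction that, as long as no procedure has failed, each epoch begins with $\sigma>\rho/2$ and with a cost $G\le1$ such that

$$\langle\pi,G\rangle\le\ell(\pi)+\sigma,\qquad\ell(\pi)\le2\langle\pi,G\rangle+2\sigma\quad\text{for all }\pi. \tag{14}$$

This holds in the first epoch, where $\sigma=1/2$ and $G=0$.

Consider the $i$th invocation of CORE in epoch $j$, whose cost is $c=\eta_iG/\sigma$. Put

$$m_i=\frac{\eta_i\rho}{4\sigma}=2^{-i-8}\,\frac\rho\sigma.$$

Since $i\le j+2$ and $\rho<2\sigma$, we have $u\le m_i<1$. Let $K^*$ be a smallest $m_i$-core. By (1) and (14),

$$\mathrm{out}_\pi(K^*)\le\frac{\eta_i}{4\sigma}\big(\rho+\ell(\pi)\big)\le\frac{\eta_i}{4\sigma}\big(4\sigma+2\langle\pi,G\rangle\big)\le\eta_i+\langle\pi,c\rangle.$$

Lemma 3 therefore applies. It gives $|K_i|\le25k(m_i)$ and, with (14),

$$\mathrm{out}_\pi(K_i)\le32\eta_i\big(2+\ell(\pi)/\sigma\big)\le2^{-i}\big(1+\ell(\pi)/\sigma\big).$$

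This is (6), so Lemmas 4 and 5 apply. By (11), any output is correct, and the algorithm stops if $\sigma\le\rho$. If it continues, then $\sigma/2>\rho/2$, and (12) is exactly (14) for the next epoch.

Given the past, each of the $j+3$ invocations in epoch $j$ fails with probability at most $\delta_j$. The total failure probability is at most $\sum_j(j+3)\delta_j=\delta$.

It remains to count calls. There are $O(\ln(e/\rho))$ epochs, and each logarithm in the bounds for the two procedures is $O(L)$. In one epoch, CORE uses

$$O\Big(HL^2k(u)\sum_i1/\eta_i\Big)=O\big(HL^2k(u)/\sigma\big)$$

calls. Summing over epochs gives the second term of the theorem.

By (7), BOUNDS uses $O(HLZ^3/\sigma^2)$ calls in one epoch. We bound this in two ways. First, $|K_i|\le25k(u)$ gives $Z^3=O(k(u))$, so the total over epochs is $O(HLk(u)/\rho^2)$. Second, $4^{-i}/\sigma^2=2^{16}m_i^2/\rho^2$ gives

$$\frac{Z^3}{\sigma^2}\le(j+2)^3\max_i\frac{4^{-i}|K_i|}{\sigma^2}=O\Big(\frac{j^3\,\Gamma_k(u)}{\rho^2}\Big).$$

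Summing over epochs completes the first term. The time bound follows from Lemma 3 and from the $O(HL)$ iterations that BOUNDS performs on a finite table. ■

### 5.4 Lower Bounds

Call a planner *trajectory based* if each of its calls is made at $s_0$ or at the state returned by the previous call. Fiechter's algorithm is of this kind, as is the MBIE-reset baseline of Alkaee Taleghan et al. (2015).

**Theorem 7** *Let $\gamma\ge1/2$ and $\rho<1/144$, and let $f:(0,1)\to[8,\infty)$ be nonincreasing. Suppose that, on every finite two-action MDP with $k\le f$, a planner returns an $\varepsilon$-optimal policy within $N$ calls with probability at least $7/8$. Then*

$$N=\Omega\big(\mathcal N_f(144\rho)\big).$$

*This holds even if the planner knows $f$ and may call the simulator at states it has not seen. If the planner is trajectory based, then also $N=\Omega\big(Hmf(m)/\rho^2\big)$ for every $m\in[144\rho,1)$. All constants are absolute.*

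**Proof** Fix $m\in[144\rho,1)$. Put $\Delta=36\rho/m\le1/4$ and $q=\lfloor(f(m)-6)/2\rfloor\ge f(m)/10$.

The MDP has the start state $s_0$, two absorbing states $\oplus$ and $\ominus$, and $q$ *decision states*. The reward is $1-\gamma$ at $\oplus$ and zero elsewhere. Each decision state $y$ has a correct action $a_y$, chosen independently and uniformly. At $s_0$ and at decision states, either action leaves the state unchanged with probability $\gamma$. Otherwise the state changes as follows.

- From $s_0$, it moves to a uniformly random decision state with probability $m$, and to $\ominus$ otherwise.
- From $y$, it moves to $\oplus$ with probability $1/2+\Delta$ under $a_y$ and $1/2-\Delta$ under the other action. It moves to $\ominus$ otherwise.

The names of the decision states are drawn uniformly from a large finite set. The unused names are unreachable absorbing states.

The six pairs at $s_0$, $\oplus$ and $\ominus$ show that $k(m')\le6$ for $m'\ge m$. For $m'<m$, we have $k(m')\le6+2q\le f(m)\le f(m')$. Hence $k\le f$.

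Let $\alpha=\gamma/(1+\gamma)\ge1/3$. A deterministic stationary policy has value $\alpha(1/2\pm\Delta)$ at a decision state. If it is wrong at a fraction $F$ of these states, its loss is $2\alpha^2m\Delta F\ge8\rho F$. An $\varepsilon$-optimal policy therefore has $F\le1/8$. Force the planner to output some policy after at most $N$ calls. Then $\mathbb EF\le1/4$.

Let $N_y$ be the number of calls at $y$, and put $n=H/(128\Delta^2)$. Condition on the names and on all correct actions except $a_y$. Under the two values of $a_y$, the outcome distributions of a call at $y$ have Kullback–Leibler divergence

$$\frac{2\Delta}{H}\ln\frac{1+2\Delta}{1-2\Delta}\le\frac{16\Delta^2}H.$$

Stop the planner just before $N_y$ would exceed $n$. The two laws of the stopped execution have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence

$$\mathbb P\big[N_y\le n\text{ and }\hat\pi(y)=a_y\big]\le5/8.$$

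Summing over $y$ and using $\mathbb EF\le1/4$ gives

$$\sum_y\mathbb P[N_y>n]\ge q/8. \tag{15}$$

We draw three conclusions from (15). First,

$$N\ge\mathbb E\sum_yN_y\ge qn/8=\Omega\big(Hm^2f(m)/\rho^2\big).$$

Second, the planner calls the simulator at $q/8$ or more distinct decision states in expectation. Each must first be returned by a call at $s_0$, or else be guessed. A call at $s_0$ returns a decision state with probability $m/H$. The expected number of correct guesses tends to zero as the set of names grows. Thus $Nm/H\ge q/8$, so $N=\Omega(Hf(m)/m)$. Taking the supremum over $m$ in the first conclusion, and $m=144\rho$ in the second, gives $N=\Omega(\mathcal N_f(144\rho))$.

Third, suppose the planner is trajectory based. Each call at a decision state moves to $\oplus$ or $\ominus$ with probability $1/H$. There can be at most one such move per arrival from $s_0$, and the expected number of arrivals is at most $Nm/H$. So $Nm\ge\mathbb E\sum_yN_y\ge qn/8$, which is the last claim. ■

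### 5.5 Discussion

Theorems 6 and 7 involve the same function $\mathcal N_f$, at arguments that differ by a constant factor. If $f(m/2)\le Cf(m)$ for all $m$, then $\mathcal N_f(u/2)\le4C\mathcal N_f(u)$, and the two bounds agree up to logarithmic factors.

For example, fix $p\ge0$ and let $D\ge8$, $\gamma\ge1/2$ and $\rho\le1/288$. The minimax sample complexity over MDPs with $k(m)\le Dm^{-p}$ is

$$\tilde\Theta\big(DH\rho^{-\max\{2,\,1+p\}}\big).$$

For $p\le1$, an infinite MDP of this kind costs no more, up to logarithms, than a worst-case MDP with $D$ pairs. By comparison, the tabular bound applied to a $\rho$-core is $\tilde O(DH\rho^{-2-p})$, even if that core is supplied for free. Theorem 6 is polynomially better for every $p>0$.

To compare the two kinds of exploration, take $\rho$ small. Let $f(m)=8$ for $m>\sqrt\rho$ and $f(m)=1/\rho$ otherwise. Then $\Gamma_f\le8$, so PLAN makes $\tilde O(H/\rho^2)$ calls. Theorem 7 with $m=\sqrt\rho$ shows that every trajectory-based planner needs $\Omega(H/\rho^{5/2})$ calls on this class.

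## 6. Summary and Conclusions

The cost of PAC planning from a start state has two parts. Choosing among actions costs about $Hm^2k(m)/\rho^2$ at the worst scale $m$. Discovering the states where an action must be chosen costs about $Hk(m)/m$ at a scale $m$ of order $\rho$. One planner attains the sum of these costs without knowing the state space, and neither cost can be avoided in general.

The results have three limits. The lower bound is minimax over MDPs with a given bound on the profile, and it does not say that PLAN is optimal on each MDP. When all pairs are equally important, our bound matches the tabular rate only up to logarithmic factors. Finally, the constants are large and computing centers of polytopes is slow, so we make no claim about practical performance. Natural next steps are to adapt to small variances and to find a simpler algorithm with the guarantee of Lemma 3.
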